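# Validity of surrogate posterior distributions for the calibration of computer codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian calibration of an expensive code usually relies on a Gaussian process emulator, whose covariance is added to that of the measurement noise. This is meant to make the posterior distribution cautious. We ask whether it does so when the field data are numerous or precise, and the code is run at all field locations for each chosen parameter value. We consider a smooth identifiable code with $d$ periodic control variables, and a fixed isotropic Matérn emulator of smoothness $\nu>1$. The credible regions are asymptotically valid for all amounts of field data if and only if $d\le2$ and $\nu>1+d/2$. For $\nu<1+d/2$, we find the exact order of the threshold at which their coverage falls to zero. At this threshold the emulator variance is still negligible against the noise, and ignoring it would be asymptotically exact. For $d\ge3$ and any $\nu$, enough data make the surrogate posterior collapse onto the parameter values where the code was run. Averaging the emulator covariance over the parameter restores validity.

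## 1 Introduction

This work concerns the uncertainty attached to the parameters of a computer code after calibration against field measurements. When the code is too slow for MCMC, it is replaced with a Gaussian process emulator (GPE), as in Kennedy and O'Hagan (2001). The actual posterior distribution (APD) then gives way to a surrogate posterior distribution (SPD), whose likelihood includes the covariance of the GPE.

Damblin et al. (2018) proved that, for fixed field data, the Kullback–Leibler (KL) divergence between the APD and the SPD vanishes as the numerical design fills the input space. They recommend running the code at the field locations only. Their first algorithm runs it at all these locations for each selected parameter value, and we call the result a *batch design*. They also warn, from simulations with Latin hypercubes, that an emulator can bias the calibration instead of merely widening it. This suggests a question: *when do the credible regions of the SPD contain the true parameter?*

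The theory known to us keeps the field data fixed. Stuart and Teckentrup (2018) gave Hellinger rates for the SPD, which Teckentrup (2020) and Helin et al. (2023) extended to estimated hyper-parameters and to designs adapted to the posterior. Kim and Sanz-Alonso (2024) and Villani et al. (2024) studied sequential designs. With fixed data, however, the emulator uncertainty eventually becomes irrelevant, so these results cannot tell whether it has been propagated correctly. Tuo and Wu (2016) let the field data grow, but their subject is the effect of a discrepancy term, which is absent here. On the empirical side, Chen and Banerjee (2026) report under-coverage in a calibration whose emulator was conservative at the true parameter.

We let the design and the field data vary together. Our emulator is rougher than the code, a choice that gives conservative credible sets in linear problems (Knapik et al., 2011). Here it can give zero coverage. The cause is familiar from heteroscedastic regression, where a Gaussian likelihood is sensitive to a misspecified variance that depends on the parameter (Carroll and Ruppert, 1982). Our contribution is to find the exact size of this effect for a GPE. It reveals a critical smoothness and a critical number of control variables.

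Section 2 sets out the framework and the main result. Section 3 treats the KL divergence, a corrected likelihood and product kernels. Section 4 gives examples and Section 5 concludes. The proofs follow.

## 2 Calibration framework

### 2.1 Statistical model

The code is $y(x,\tau)$, with control variables $x\in\mathcal X$ and parameters $\tau\in\mathcal T=[0,1]^p$. At the $n$ field locations $X^f$ we observe
$$z_x=y(x,\theta_0)+\lambda\epsilon_x,\qquad x\in X^f,$$
where the $\epsilon_x$ are independent standard normal variables and $\lambda>0$ is known.

### 2.2 Emulator and design

A centered Gaussian process $Y$ is conditioned on the runs of the code over a batch design $X^f\times\Theta$, where $\Theta=\{\tau_1,\dots,\tau_K\}\subset\mathcal T$. Let $\mu(\theta)$ and $V(\theta)$ be the conditional mean and covariance of $Y(X^f,\theta)$. We write
$$\delta(\theta)=\operatorname{dist}(\theta,\Theta),\qquad h=\max_{\mathcal T}\delta .$$

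### 2.3 Calibration with the emulator

The SPD $\pi^C$ is the posterior distribution given by the likelihood
$$L^C(\theta)=\mathcal N\big(z;\ \mu(\theta),\ \lambda^2I_n+V(\theta)\big).\tag{1}$$
Deleting $V$ gives the *plug-in posterior*. Replacing also $\mu$ with the code gives the APD.

Fix $\alpha\in(0,1)$. The highest density region of level $1-\alpha$ contains $\theta_0$ when
$$\operatorname{lev}(\theta_0):=\pi^C\{\theta:\pi^C(\theta)>\pi^C(\theta_0)\}<1-\alpha .$$
Its *coverage* is the probability of this event when $\theta_0$ is drawn from the prior, $z$ is drawn from the model, and the code is fixed. The corresponding region of the APD always has coverage at least $1-\alpha$.

**Main result.** Put
$$\gamma=\nu+\frac d2,\qquad t=\frac{\lambda^2}{n},\qquad \rho=\frac{h^{2\gamma}}{t},\qquad \ell=\max\big(t^{1/(2\gamma)},\,n^{-1/d}\big).$$
Up to constants, $\rho$ is the largest eigenvalue of $V(\theta)/\lambda^2$ over $\mathcal T$. The length $\ell$ is the finest scale of the process that the field data can resolve. The answer depends on two numbers:
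$$b_1=h^{\nu-1-d/2}\min(1,\rho)^{3/2},\qquad 
b_2=\begin{cases}0,&d\le2,\\ h^{2\nu-2}(h/\ell)^{d-2},&d\ge3.\end{cases}$$

**Proposition 1.** Consider a sequence of calibration problems with the following properties.

- **A1** $\mathcal X=\mathbb R^d/\mathbb Z^d$, the set $X^f$ is the regular grid of $n=m^d$ points, and $\lambda\le1$.
- **A2** The prior is uniform on $\mathcal T$.
- **A3** The covariance of $Y$ is a fixed isotropic Matérn kernel on $\mathbb R^{d+p}$ of smoothness $\nu>1$, periodized in $x$.
- **A4** The code is a fixed $C^\infty$ function, and $\|y(\cdot,\theta)-y(\cdot,\theta')\|_{L^2}\ge c_0|\theta-\theta'|$ on $\mathcal T$ for some $c_0>0$.
- **A5** $h\to0$, $m\ge1/h$, and the points of $\Theta$ are at least $c_1h$ apart for a fixed $c_1>0$.

Otherwise $n$ and $\lambda$ may depend on $h$ in any way. Then:

(a) If $b_1\to0$ and $b_2\to0$, the lower limit of the coverage is at least $1-\alpha$.

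(b) If $b_1\to\infty$, the coverage tends to $0$.

(c) If $b_2\to\infty$, the coverage tends to $0$. Moreover $\ell/h\to0$, and $\pi^C\{\delta\le R\ell\}\to1$ in probability for any sequence $R\to\infty$.

(d) The conclusion of (a) holds for all codes and all sequences satisfying A1–A5 if and only if $d\le2$ and $\nu>1+d/2$.

*Proof.* See the end of the paper.

The mechanism is as follows. The expected log-likelihood contains the term $-\Phi(\theta)$, where
$$\Phi=\tfrac12\log\det(I_n+V/\lambda^2)-\tfrac12\operatorname{tr}\big[V(V+\lambda^2I_n)^{-1}\big].$$
The log-determinant is the term (B) in the KL decomposition of Damblin et al. (2018). The function $\Phi$ is nonnegative and vanishes on $\Theta$, so it attracts the SPD towards the design. The resulting displacement is of order $b_1$ posterior standard deviations.

There is also a competition very close to the design. Approaching a design point to distance $\delta$ gains a log-likelihood of order $\delta^{-d}$, while the misfit costs a multiple of $\delta^{-2}$. For $d\ge3$ the gain can win, and this produces the collapse in (c).

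*Remark 1.* The hyper-parameters are fixed, as in the convergence proofs of Damblin et al. (2018) and Stuart and Teckentrup (2018). For a code in the reproducing kernel Hilbert space (RKHS), the unconstrained maximum likelihood estimate of the process variance is $O(1/(nK))$ (Karvonen et al., 2020). It nearly switches $V$ off, and we do not study that regime.

## 3 Other criteria, likelihoods and kernels

**The KL divergence.** We can now say how much field data the KL convergence tolerates.

**Proposition 2.** Assume A1–A5 and let
$$\eta=\min\Big\{2\nu+d,\ \frac{8\nu+2d-2}{3}\Big\}.$$
In probability, $\mathrm{KL}(\mathrm{APD}\,\|\,\mathrm{SPD})$ tends to $0$ if $h^\eta/t\to0$, and to $\infty$ if $h^\eta/t\to\infty$. The divergence from the APD to the plug-in posterior tends to $0$ whenever $h^{2\nu+d}/t$ is bounded.

When $\nu<1+d/2$ we have $\eta<2\nu+d$. Throughout the range $h^{2\nu+d}\lesssim t\ll h^\eta$, ignoring the emulator uncertainty is asymptotically exact, whereas including it gives zero coverage.

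**A corrected likelihood.** The failure comes from the dependence of $V$ on $\theta$. Averaging the error covariance over the prior is the idea of the approximation error method of Kaipio and Somersalo (2007), and it suffices here.

**Proposition 3.** Assume A1–A5, and replace $V(\theta)$ in (1) with $\int_{\mathcal T}V(\tau)\,d\tau$. Then the lower limit of the coverage is at least $1-\alpha$, with no condition on $b_1$ or $b_2$. The posterior contracts around $\theta_0$ at rate $(t+h^{2\nu+d})^{1/2}$.

**Product kernels and adaptive designs.** With a product kernel, the collapse occurs in every dimension and for every batch design. Periodicity is not needed.

**Proposition 4.** Let the covariance be $k_X(x,x')k_T(\tau-\tau')$, where $k_T$ is a Matérn correlation of any smoothness. Fix $\lambda$, $\theta_0$ and a code in the RKHS, and assume A2. Suppose that the number of eigenvalues of $k_X(X^f,X^f)$ above $\lambda^2$ tends to infinity with $n$. Then, for every $\varepsilon>0$,
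$$\sup_\Theta\ \pi^C\{\theta:\operatorname{dist}(\theta,\Theta)\ge\varepsilon\}\to0\quad\text{in probability},$$
where the supremum is over all nonempty finite $\Theta\subset\mathcal T$.

The design may therefore depend on $z$. In particular, the result covers Algorithm 1 of Damblin et al. (2018) with fixed hyper-parameters, started from a batch design.

## 4 Examples

**Case 1: fixed noise level.** Proposition 1 gives the following conditions.

| $\nu$ | $d$ | valid | coverage $\to0$ | collapse |
|---|---|---|---|---|
| 5/2 | 1, 2 | always | – | – |
| 5/2 | 3 | $n\ll h^{-8}$ | $n\gg h^{-32}$ | $n\gg h^{-32}$ |
| 5/2 | 4 | $n\ll h^{-26/3}$ | $n\gg h^{-26/3}$ | $n\gg h^{-45/2}$ |
| 3/2 | 2 | $n\ll h^{-14/3}$ | $n\gg h^{-14/3}$ | – |
| 3/2 | 3 | $n\ll h^{-16/3}$ | $n\gg h^{-16/3}$ | $n\gg h^{-12}$ |

The second row has critical smoothness. Between its two thresholds, the bias and the width of the SPD have the same order.

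**Case 2: precise measurements.** Failure does not require a field grid finer than the parameter design. Take $\nu=3/2$, $d=2$, $m=\lceil1/h\rceil$ and $\lambda=h^{7/5}$. Then $\|V\|/\lambda^2=O(h^{1/5})$ and the plug-in posterior is asymptotically exact. Yet $b_1\asymp h^{-1/5}$, so the coverage of the SPD tends to zero.

## 5 Conclusion

Adding the covariance of a conservative emulator to the likelihood does not make a calibration conservative. For batch designs and isotropic Matérn kernels with $\nu>1$, it is safe for all amounts of field data exactly when $d\le2$ and $\nu>1+d/2$. The averaged covariance is safe under all our assumptions, and it needs to be factorized only once.

The sharp thresholds are proved for periodic control variables and fixed hyper-parameters. Latin hypercubes and one-at-a-time designs are not covered. They spread the runs over many more parameter values, and their thresholds remain to be found.

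## Proof of Proposition 1

Throughout, $h$ is small, and $c,C$ are positive constants independent of $h,m,\lambda,\Theta$, of the points considered and of the frequency $\xi$ below. Put $\bar\rho=\min(1,\rho)$ and
$$w^2=t+h^{2\gamma},\qquad w(\theta)^2=t+\delta(\theta)^2h^{2\gamma-2}\le w^2 .$$
Then $w\to0$, and
$$\bar\rho\,w^2\asymp h^{2\gamma},\qquad b_1\asymp w\bar\rho^{\,2}h^{-d-1},\qquad wb_1\le Ch^{2\nu-1}.\tag{2}$$

### Diagonalization

For $\xi\in\mathbb Z^d\cap(-m/2,m/2]^d$, let
$$f_\xi=n^{-1}\sum_{x\in X^f}f(x)(\cos+\sin)(2\pi\xi\cdot x).$$
This transform is $n^{-1/2}$ times an orthogonal one. Hence $z_\xi=y_\xi(\theta_0)+\sqrt t\,e_\xi$ with independent standard normal $e_\xi$.

The Matérn kernel with inverse range $\kappa$ is proportional to $\int_0^\infty s^{\nu-1}e^{-\kappa^2s-(|x|^2+|\tau|^2)/4s}ds$. By Poisson summation, the processes $Y_\xi$ are independent, with covariances
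$$k_\xi=\sum_{l\in\mathbb Z^d}M_{a_{\xi+ml}},\qquad M_a(\tau)=C_0\int_0^\infty s^{\gamma-1}e^{-a^2s-\tau\cdot\tau/4s}\,ds,\tag{3}$$
where $a_\xi^2=\kappa^2+4\pi^2|\xi|^2$. The spectral density of $M_a$ is a constant times $(a^2+|\omega|^2)^{-\gamma-p/2}$. Put $A_\xi=\max(a_\xi,1/h)$. Since $m\ge1/h$,
$$a_{\xi+ml}\ge cA_\xi|l|\qquad(l\ne0).\tag{4}$$

Let $\mu_\xi$ and $v_\xi$ be the conditional mean and variance of $Y_\xi$ given its values on $\Theta$. Put $r_\xi=v_\xi/t$ and $D_\xi=(y_\xi(\theta_0)-\mu_\xi)/\sqrt{t+v_\xi}$. Expanding (1) gives
$$\log L^C=\text{const}-\Psi-\tfrac12Q-S,\tag{5}$$
where
$$\Psi=\frac12\sum_\xi\Big[\log(1+r_\xi)-\frac{e_\xi^2r_\xi}{1+r_\xi}\Big],\qquad Q=\sum_\xi D_\xi^2,\qquad S=\sum_\xi\frac{e_\xi D_\xi}{\sqrt{1+r_\xi}} .$$
We have $\mathbb E\Psi=\Phi=\frac12\sum_\xi\varphi(r_\xi)$, with $\varphi(0)=0$ and $\varphi'(r)=r/(1+r)^2$.

### The conditional variances

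The next lemma refines classical power function estimates (Schaback, 1995; Wendland, 2005). We need bounds that are uniform in $\xi$ and extend to complex arguments.

**Lemma 1.** Let $\theta\in\mathcal T$, $\delta=\delta(\theta)$ and $A=A_\xi$.

(i) $v_\xi(\theta)\asymp A^{-2\gamma}\min(1,A\delta)^2$, and $\sqrt{v_\xi}$ is $CA^{1-\gamma}$-Lipschitz on $\mathcal T$.

(ii) $\sup_{\mathcal T}v_\xi-v_\xi(\theta)\le CA^{-2\gamma}e^{-cA\delta}$.

(iii) $v_\xi$ extends holomorphically to the complex ball of center $\theta$ and radius $\delta/3$. On this ball, $|v_\xi-v_\xi(\theta)|\le CA^{-2\gamma}e^{-cA\delta}$.

*Proof of (i).* We first show that each partial derivative of $Y_\xi$ has conditional variance at most $CA^{2-2\gamma}$ on $\mathcal T$. Its unconditional variance is $C\sum_la_{\xi+ml}^{2-2\gamma}$. By (4) and $2\gamma-2>d$, this settles the case $a_\xi>1/h$.

Otherwise fix an integer $q\ge\gamma$. By local polynomial reproduction (Wendland, 2005, Theorem 11.8), there are weights $\beta_j$ with three properties: $\sum_j\beta_jP(\tau_j)=\partial_iP(\theta)$ for all polynomials $P$ of degree at most $q$; $\sum_j|\beta_j|\le C/h$; and $\beta_j=0$ when $|\tau_j-\theta|>Ch$. Applied to $e^{i\omega\cdot\tau}$, this formula has error at most $C\min(|\omega|,h^q|\omega|^{q+1})$. Integrate the square of this error against the spectral density. The term $l=0$ of (3) contributes at most $Ch^{2\gamma-2}$, and so do the other terms together, by (4).

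The Lipschitz bound follows. As $v_\xi$ vanishes on $\Theta$ and $k_\xi(0)\le Ca_\xi^{-2\gamma}$, the upper bound follows too.

For the lower bound, use $v_\xi(\theta)\ge F(\theta)^2/\|F\|^2$ for any $F$ vanishing on $\Theta$, where the norm is that of the RKHS of $M_{a_\xi}$. Let $\psi$ be smooth, equal to $1$ for $|\tau|\le c_1/2$ and to $0$ for $|\tau|\ge c_1$. If $A\delta\ge c_1/2$, take $F(\tau)=\psi(2A(\tau-\theta))$, so that $F(\theta)=1$. If $0<A\delta<c_1/2$, let $\tau_j$ be nearest to $\theta$ and take
$$F(\tau)=A\delta^{-1}\langle\tau-\tau_j,\theta-\tau_j\rangle\,\psi(A(\tau-\tau_j)),$$
so that $F(\theta)=A\delta$. In both cases $F$ vanishes on $\Theta$, and scaling gives $\|F\|^2\le CA^{2\gamma}$.

*Proof of (ii) and (iii).* Write $k_\xi=k^L+k^S$. If $a_\xi\le1/h$, let $k^L$ be the part $s>h^2$ of the term $l=0$ in (3). Otherwise let $k^L=0$. Let $\mathbf K$ and $\mathbf K^S$ be the matrices of $k_\xi$ and $k^S$ on $\Theta$. Let $\mathbf k^L(\tau)$ and $\mathbf k^S(\tau)$ be the vectors with entries $k^L(\tau-\tau_j)$ and $k^S(\tau-\tau_j)$.

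For $s\le cA^{-2}$, the matrix $(e^{-|\tau_i-\tau_j|^2/4s})$ is at least $I/2$, by diagonal dominance. Thus
$$\mathbf K\succeq\mathbf K^S\succeq cA^{-2\gamma}I.\tag{6}$$
When $|\operatorname{Im}\tau|\le|\operatorname{Re}\tau|/2$, (3) and (4) give $|k^S(\tau)|\le CA^{-2\gamma}e^{-cA|\operatorname{Re}\tau|}$. (For the truncated integral, use $1\le e^{1-s/h^2}$.) Summing over the separated points $\tau_j$, we see that $\mathbf k^S$ is holomorphic on the ball of (iii), with
$$|\mathbf k^S|\le CA^{-2\gamma}e^{-cA\delta}.\tag{7}$$
With $\boldsymbol\beta=\mathbf K^{-1}\mathbf k^L$, we have
$$v_\xi=\big[k^L(0)-\boldsymbol\beta^T\mathbf k^L\big]-2\boldsymbol\beta^T\mathbf k^S+k^S(0)-(\mathbf k^S)^T\mathbf K^{-1}\mathbf k^S.\tag{8}$$
By (6) and (7), the last term has modulus at most $CA^{-2\gamma}e^{-cA\delta}$. Since $v_\xi\le k_\xi(0)$ on $\mathcal T$, this proves (ii) and (iii) when $k^L=0$.

Now let $A=1/h$. Then (ii) follows from (i), and for (iii) it suffices to bound the first two terms of (8) by $Ch^{2\gamma}$. Write $Y_\xi=Y^L+Y^S$ with independent summands. Let $E(\tau)=Y^L(\tau)-\boldsymbol\beta(\tau)^TY_\xi(\Theta)$ be the component of $Y^L(\tau)$ orthogonal to the observations.

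The spectral density of $Y^L$ is at most $C|\omega|^{-2\gamma-p}e^{-h^2|\omega|^2/2}$. Hence $Y^L$ is an entire $L^2$-valued function. On the complex ball $|\tau-\theta|\le h$, it lies within $Ch^\gamma$ of its Taylor polynomial of degree $q$. The same is then true of $E$.

At the points of this ball that lie in $\mathcal T$, we have $\|E\|\le\sqrt{v_\xi}+\sqrt{k^S(0)}\le Ch^\gamma$. These points include an orthant of the real ball. By equivalence of norms on polynomials of degree at most $q$, it follows that $\|E\|\le Ch^\gamma$ on the whole complex ball.

The bracket in (8) equals $\mathbb E[E(\tau)^2]$, so it is $O(h^{2\gamma})$. Independence and (6) give $\|E\|^2\ge ch^{2\gamma}|\boldsymbol\beta|^2$, so $|\boldsymbol\beta|\le C$. Then (7) bounds the second term. ∎

### The attraction term

Fix a small $\varepsilon>0$. Call $\theta_0$ *regular* if $\delta(\theta_0)\ge\varepsilon h$ and $\operatorname{dist}(\theta_0,\partial\mathcal T)\ge\varepsilon$. Since $K\le Ch^{-p}$, the other points have volume $O(\varepsilon)$.

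From now on, constants may depend on $\varepsilon$, except in the notation $O(\varepsilon)$. We work along an arbitrary sequence of regular $\theta_0$ and let $\varepsilon\to0$ at the end. The factors $O_P$ and $o_P$ below do not depend on $\theta$. Put
$$u=\frac{\theta-\theta_0}{w},\qquad U=\frac{|\theta-\theta_0|}{w(\theta)}\ge|u|,\qquad g=-w\nabla\Phi(\theta_0).$$

**Lemma 2.** There is $c_2\in(0,\varepsilon/2]$ such that the following hold.

(i) $|g|\le Cb_1$. Outside a set of $\theta_0$ of volume $O(\varepsilon)$, also $|g|\ge cb_1$.

(ii) $\Psi(\theta_0)-\Psi(\theta)=g\cdot u+o_P(1)(|u|+|u|^2)$ for $|\theta-\theta_0|\le c_2h$. If $\rho\le1$, this holds on all of $\mathcal T$.

(iii) If $\rho\ge1$, then $\Psi(\theta_0)-\Psi(\theta)\le C\delta(\theta)^{-d}+O_P(h^{-d})$ on $\mathcal T$. For $|\theta-\theta_0|>c_2h$, this difference is also at most $O_P(h^{2\nu-2}+b_2)\,U^2$.

*Proof of (i).* Let $\delta(\theta)\ge\varepsilon h$. By Lemma 1 and the Schwarz lemma, on a complex ball of center $\theta$ and radius $ch$,
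$$|r_\xi-r_\xi(\theta)|\le\tfrac12e^{-cA_\xi h}r_\xi(\theta),\qquad\text{where } r_\xi(\theta)\le C\rho .$$
On that ball, $\log(1+r_\xi)$ and $r_\xi/(1+r_\xi)$ therefore oscillate by at most $C\bar\rho e^{-cA_\xi h}$, and $\varphi(r_\xi)$ by at most $C\bar\rho^{\,2}e^{-cA_\xi h}$. Also $\sum_\xi e^{-cA_\xi h}\le Ch^{-d}$. On a smaller ball, of radius $c_2h$, Cauchy's estimates give
$$|\nabla\Phi|\le C\bar\rho^{\,2}h^{-d-1},\qquad \mathbb E|\nabla\Psi-\nabla\Phi|^2\le C\bar\rho^{\,2}h^{-d-2},\qquad \mathbb E\sup\|\nabla^2\Psi\|\le C\bar\rho h^{-d-2}.\tag{9}$$
With (2), this proves $|g|\le Cb_1$.

For the lower bound, Lemma 1(i) and (ii) give, for $\delta(\theta)\ge\varepsilon h$ and any $\theta'\in\mathcal T$,
$$\frac{r_\xi(\theta')}{r_\xi(\theta)}\le1+Ce^{-cA_\xi h},\qquad \varphi(r_\xi(\theta'))-\varphi(r_\xi(\theta))\le C\bar\rho^{\,2}e^{-cA_\xi h}.\tag{10}$$
Given $L\ge1$, choose $\varepsilon'<\varepsilon$ so small that $r_\xi(\theta')\le r_\xi(\theta)/2$ whenever $\delta(\theta')=\varepsilon'h$ and $A_\xi\le L/h$. This is possible by Lemma 1(i).

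All these frequencies contribute nonnegatively to $\Phi(\theta)-\Phi(\theta')$. At least $ch^{-d}$ of them have $A_\xi=1/h$, and each of those contributes at least $c\bar\rho^{\,2}$. By (10), the frequencies with $A_\xi>L/h$ cancel at most half of this gain if $L$ is a large constant. Hence
$$\Phi(\theta)-\Phi(\theta')\ge c\bar\rho^{\,2}h^{-d}.\tag{11}$$

The Voronoi cell of $\tau_j$ in $\mathcal T$ is a union of segments $\{\tau_j+hs\mathbf e:0\le s\le s_{\mathbf e}\}$, with $|\mathbf e|=1$ and $s_{\mathbf e}\le1$. Along such a segment, $\delta=hs$. If $s_{\mathbf e}\ge\varepsilon$, put
$$f(s)=h^{d}\bar\rho^{-2}\frac{d}{ds}\Phi(\tau_j+hs\mathbf e).$$
By (9), applied with $\varepsilon'$, these functions are holomorphic and uniformly bounded within a fixed distance of $[\varepsilon',s_{\mathbf e}]$. By (11), $\int_{\varepsilon'}^{\varepsilon}f\ge c$.

There is therefore a uniform $c'>0$ such that $\{s\in[\varepsilon,s_{\mathbf e}]:|f(s)|<c'\}$ has length at most $\varepsilon$. Otherwise Montel's theorem would give a holomorphic limit that vanishes on a set of positive length and has a nonzero integral, which is impossible. In polar coordinates, the exceptional set has volume $O(\varepsilon)h^p$ in each cell. Summing over the cells proves (i).

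*Proof of (ii).* For $|\theta-\theta_0|\le c_2h$, use Taylor's formula. By (9) and (2), the remainder is $O_P(h^{\nu-1})|u|+O_P(h^{2\nu-2})|u|^2$.

If $\rho\le1$, Lemma 1(i) gives
$$\sup_{\mathcal T}|\Psi|\le Ct^{-1}\sum_\xi(1+e_\xi^2)A_\xi^{-2\gamma}=O_P(h^{2\nu}/w^2).$$
For $|\theta-\theta_0|>c_2h$ we have $|u|\ge c_2h/w$. Hence this bound and $|g\cdot u|$ are both $O_P(h^{2\nu-2})|u|^2$, the latter by (2).

*Proof of (iii).* By (10), the terms containing $e_\xi^2$ contribute at most $C\sum_\xi e_\xi^2e^{-cA_\xi h}=O_P(h^{-d})$. By Lemma 1(ii), with $\delta=\delta(\theta)$, the logarithms contribute at most
$$G=\sum_\xi\log\Big(1+\frac{CA_\xi^{-2\gamma}e^{-cA_\xi\delta}}{t+v_\xi(\theta)}\Big).$$
We bound $G$ in three ways, using Lemma 1(i) and comparison of sums with integrals.

- Dropping $t$ gives $G\le C\delta^{-d}$, which proves the first assertion.
- Dropping $v_\xi$ gives $G\le Ct^{-d/(2\gamma)}$.
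- Each fraction is at most $CA_\xi^{-2}h^{2\gamma-2}/w(\theta)^2$. For $d\ge3$, this gives $G\le Cm^{d-2}h^{2\gamma-2}/w(\theta)^2$.

Let $|\theta-\theta_0|>c_2h$, so that $U^2\ge ch^2/w(\theta)^2$. With $\delta'=\max(\delta,t^{1/(2\gamma)})\le h$, we have $w(\theta)^2\le2\delta'^2h^{2\gamma-2}$. Consequently
$$h^{-d}\le Ch^{2\nu-2}U^2,\qquad G\le C\delta'^{-d}\le Ch^{2\nu-2}(h/\delta')^{d-2}U^2 .$$
This suffices for $d\le2$. For $d\ge3$, the third bound also gives $G\le Ch^{2\nu-2}(hm)^{d-2}U^2$. The smaller of the two bounds is at most $Cb_2U^2$. ∎

### The misfit term

**Lemma 3.** On $\mathcal T$, we have $cU^2-C\le Q\le C(1+U^2)$ and $|S|\le O_P(1)(1+U)$. Uniformly for bounded $u$,
$$-\tfrac12Q-S=Z\cdot u-\tfrac12u^THu+o_P(1).$$
Here $H$ is nonrandom with $cI\preceq H\preceq CI$, and $Z$ is a centered Gaussian vector with covariance at most $H$.

*Proof.* Let $B_\xi$ be the norm of $y_\xi-\mu_\xi$ in the RKHS of $k_\xi$ on $\mathcal T$. Then $|y_\xi-\mu_\xi|\le B_\xi\sqrt{v_\xi}$, and $B_\xi$ is at most the norm of $y_\xi$ for the kernel $M_{a_\xi}$. As the code is smooth, $B_\xi$ and $\sup|\nabla y_\xi|$ decay faster than any power of $1+|\xi|$, uniformly in $m$.

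Moreover, $\sum_\xi B_\xi^2$ is at most the squared RKHS norm of the interpolation error on $\mathcal X\times\mathcal T$. This tends to $0$, because interpolation is an orthogonal projection, the kernel is continuous and the design becomes dense.

By Lemma 1(i),
$$c(1+|\xi|)^{-2\gamma}w(\theta)^2\le t+v_\xi(\theta)\le Cw(\theta)^2 .$$
Hence
$$|D_\xi(\theta)|\le C(1+U)(1+|\xi|)^{-d-1},\tag{12}$$
which gives the upper bounds on $Q$ and $|S|$.

The difference quotients of the code in $\theta$ are bounded in $C^1(\mathcal X)$. For large $m$, A4 therefore implies $\sum_\xi(y_\xi(\theta)-y_\xi(\theta_0))^2\ge c|\theta-\theta_0|^2$. Thus $\sqrt Q\ge cU-C$.

Put
$$J_\xi=\frac{w\nabla y_\xi(\theta_0)}{\sqrt{t+v_\xi(\theta_0)}},\qquad H=\sum_\xi J_\xi J_\xi^T,\qquad Z=\sum_\xi\frac{e_\xi J_\xi}{\sqrt{1+r_\xi(\theta_0)}} .$$
Since $w(\theta_0)\asymp w$, the preceding bounds give the stated properties of $H$ and $Z$.

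For bounded $u$, both $w(\theta)$ and $\sqrt{t+v_\xi(\theta)}$ differ from their values at $\theta_0$ by $O(h^{\gamma-1}w)=o(w)$. So $U$ is bounded, and $D_\xi(\theta)=-J_\xi\cdot u+o(1)$ for each fixed $\xi$. The expansion follows by dominated convergence, using (12). ∎

### End of the proof

Let $\Lambda(u)=\log[L^C(\theta)/L^C(\theta_0)]$, with integrals in $u$ taken over $(\mathcal T-\theta_0)/w$. If $b_2\to0$, Lemmas 2 and 3 show that, with probability tending to one,
$$\Lambda(u)\le Cb_1^2+O_P(1)-c|u|^2\quad\text{for all }u.\tag{13}$$

**(a)** Suppose only that $b_1$ is bounded and $b_2\to0$. Then, uniformly on compact sets,
$$\Lambda(u)=(g+Z)\cdot u-\tfrac12u^THu+o_P(1).\tag{14}$$
By (13) and (14), the SPD of $u$ is within $o_P(1)$ of $\mathcal N(H^{-1}(g+Z),H^{-1})$ in total variation. Since the $\chi^2_p$ distribution function $F_p$ is uniformly continuous, they also give
$$\operatorname{lev}(\theta_0)=F_p\big(|H^{-1/2}(g+Z)|^2\big)+o_P(1).\tag{15}$$
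If $b_1\to0$, then $g\to0$. The variable $|H^{-1/2}Z|^2$ is stochastically smaller than $\chi^2_p$, which proves (a).

**(b)** By Lemma 2(i), we may assume $|g|\asymp b_1$. By (2), the points with $|u|\le Cb_1$ satisfy $|\theta-\theta_0|=o(h)$. For these points, with probability tending to one,
$$\Lambda(u)\ge g\cdot u-C|u|^2-O_P(1)(1+|u|).$$
Integrating over the unit ball centered at $sg$, for a small constant $s>0$, gives
$$\int e^{\Lambda}du\ge e^{cb_1^2}\quad\text{with probability tending to one.}\tag{16}$$

It remains to show that $\int_{\{\Lambda\le0\}}e^\Lambda du$ is at most polynomial in $b_1$. If $\rho\le1$, then $b_2\le h^{2\nu-2}$, and (13) bounds this integral by $O_P(b_1^p)$. If $\rho\ge1$, the integral is at most $w^{-p}\le h^{-\gamma p}$, while $b_1$ is a fixed negative power of $h$. In both cases $\operatorname{lev}(\theta_0)\to1$ in probability.

**(c)** Here $d\ge3$, $h/\ell\to\infty$ and $\rho\ge1$. Let $\tau_j$ be nearest to $\theta_0$, and let
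$$\mathcal S=\{\theta\in\mathcal T:c_3\ell\le|\theta-\tau_j|\le2c_3\ell\}.$$
At least $c\ell^{-d}$ frequencies have $A_\xi\le1/\ell$. For each of them $r_\xi(\theta_0)\ge c$, and $r_\xi\le r_\xi(\theta_0)/2$ on $\mathcal S$ if the constant $c_3$ is small. By (10), the other frequencies cost at most $Ch^{-d}=o(\ell^{-d})$. Hence $\Phi(\theta_0)-\Phi\ge c\ell^{-d}$ on $\mathcal S$.

At every point,
$$\operatorname{Var}\Psi\le\sum_\xi\min(1,Ca_\xi^{-2\gamma}/t)^2\le C\ell^{-d}.$$
On $\mathcal S$ we have $U^2\le Ch^{4-2\gamma}\ell^{-2}=C\ell^{-d}/b_2$. By Lemma 3, the average of $\Lambda$ over $\mathcal S$ is therefore at least $(c-o_P(1))\ell^{-d}$. As $\mathcal S$ has volume at least $c\ell^p$, Jensen's inequality gives, with probability tending to one,
$$\int_{\mathcal T}\frac{L^C(\theta)}{L^C(\theta_0)}\,d\theta\ge e^{c\ell^{-d}} .$$
This proves $\operatorname{lev}(\theta_0)\to1$. On $\{\delta>R\ell\}$, Lemmas 2(iii) and 3 give $\Lambda\le C(R\ell)^{-d}+O_P(h^{-d})=o_P(\ell^{-d})$. The mass of this set therefore tends to $0$.

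**(d)** If $d\le2$ and $\nu>1+d/2$, then (a) always applies. If $d\ge3$, a large enough $n$ gives $b_2\to\infty$. If $\nu<1+d/2$, taking $\rho\ge1$ gives $b_1\to\infty$.

There remains the case $d\le2$, $\nu=1+d/2$. Take $\rho\ge1$, so that $b_1=1$ and (15) holds. Multiplying the code by a constant $s>0$ leaves $g$ unchanged and multiplies $H$ by $s^2$. Thus $|H^{-1/2}g|\ge c/s$ outside a set of $\theta_0$ of volume $O(\varepsilon)$. Choosing $\varepsilon$ and then $s$ small makes the upper limit of the coverage arbitrarily small. ∎

## Proofs of Propositions 2 to 4

The proof of Lemma 3 applies unchanged, with $w(\theta)$ replaced by $w$, if the variances $t+v_\xi(\theta)$ in the likelihood are replaced with numbers that do not depend on $\theta$ and lie between $c(t+A_\xi^{-2\gamma})$ and $Cw^2$. The term $\Psi$ is then constant, so (13)–(15) hold with $g=0$ and without the term $Cb_1^2$. This covers the plug-in posterior when $\rho$ is bounded. It also covers the APD, on taking $\mu=y$, variances $t$ and $w\asymp\sqrt t$.

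**Proposition 2.** The condition $h^\eta/t\to0$ implies $\rho\to0$ and $b_1\to0$, hence also $b_2\to0$. Let $\Lambda_0$ be the analogue of $\Lambda$ for the APD. Since $r_\xi\le C\rho\to0$, (14) gives $\Lambda-\Lambda_0=o_P(1)$ on compact sets. By Lemmas 2(ii) and 3, both functions are at most $O_P(1)(1+|u|^2)$ in absolute value, and both satisfy (13). Therefore
$$\mathrm{KL}=\frac{\int(\Lambda_0-\Lambda)e^{\Lambda_0}}{\int e^{\Lambda_0}}+\log\frac{\int e^{\Lambda}}{\int e^{\Lambda_0}}=o_P(1).$$
The same argument applies to the plug-in posterior when $\rho$ is bounded.

Now let $h^\eta/t\to\infty$. Along subsequences, either $b_1\to\infty$, or $b_1$ is bounded and $\rho\to\infty$. For a large constant $R$, the ball $|\theta-\theta_0|\le R\sqrt t$ has APD mass at least $1/2$, with probability close to one. Its SPD mass tends to $0$ in both cases:

- In the first case, $\Lambda\le O_P(b_1)$ on the ball, and (16) applies.
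- In the second case, $|\Lambda|=O_P(1)$ on $|u|\le1$, and the radius of the ball in the variable $u$ tends to $0$.

For any event $\mathcal B$, we have $\mathrm{KL}\ge\mathrm{APD}(\mathcal B)\log(1/\pi^C(\mathcal B))-\log2$. So the divergence tends to infinity. ∎

**Proposition 3.** For a small fixed $\varepsilon$, we have $\delta\ge\varepsilon h$ on at least half of $\mathcal T$. Lemma 1(i) then gives $\int_{\mathcal T}v_\xi\asymp A_\xi^{-2\gamma}$, so the observation above applies. The contraction rate follows from (13) and (14), and the coverage from (15). ∎

**Proposition 4.** Here $V(\theta)=s(\theta)^2k_X(X^f,X^f)$, where $s(\theta)\in[0,1]$ is the kriging standard deviation for $k_T$ and $\Theta$. Let $\sigma_i$ be the eigenvalues of $k_X(X^f,X^f)$. In its orthonormal eigenbasis, (5) holds with $t=\lambda^2$ and $r_i=s^2\sigma_i/\lambda^2$. Thus $\Psi$ and $\Phi$ are functions of $s$ alone.

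A bump function of radius $\varepsilon$ provides $s_0>0$, independent of $\Theta$, such that $\operatorname{dist}(\theta,\Theta)\ge\varepsilon$ implies $s(\theta)\ge3s_0$.

The coordinates of the code are $\sqrt{\sigma_i}F_i$, where $\sum_i\|F_i\|_{k_T}^2\le B^2$ and $B$ is the norm of the code. Interpolation does not increase the RKHS norm, so
$$Q\le\frac{4B^2}{s^2},\qquad |S|\le\frac{2\|W_s\|_{k_T}}{s},\qquad\text{where } W_s=\sum_i\frac{e_i\sqrt{r_i}}{1+r_i}F_i .$$
We have $\mathbb E\|W_1\|^2\le B^2$ and $\mathbb E\|\partial_sW_s\|^2\le B^2/s^2$. Hence $Q$ and $S$ are $O_P(1)$, uniformly over all $\Theta$ and all $\theta$ with $s(\theta)\ge s_0$.

Let $N=\sum_i\sigma_i^2/(\sigma_i+\lambda^2)^2$, which tends to infinity by assumption. Then
$$\Phi'(s)=\frac1s\sum_i\frac{r_i^2}{(1+r_i)^2}\ge s^3N,\qquad \operatorname{Var}\Psi'(s)\le\frac{2N}{s^2}.$$
Integrating, $\Psi(s')-\Psi(s)\ge cN-O_P(\sqrt N)$ uniformly for $s\in[s_0,2s_0]$ and $s'\in[3s_0,1]$.

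If $s<3s_0$ everywhere, there is nothing to prove. Otherwise $s$ takes the value $3s_0/2$, because it is continuous and vanishes on $\Theta$. Since $|s(\theta)-s(\theta')|^2\le2-2k_T(\theta-\theta')$, the set $\{s_0\le s\le2s_0\}$ has volume bounded below, independently of $\Theta$. Therefore
$$\sup_\Theta\pi^C\{s\ge3s_0\}\le\exp\big(-cN+O_P(\sqrt N)\big)\to0 .\qquad∎$$
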